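# Agents That Perceive What They Control Contain World Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A skill discriminator infers which behavior was executed from where it started and where it ended. It never predicts the future, which is why it can ignore distractors. We ask whether it must nevertheless contain a model of a stochastic world. We show that it must, when the skills act through the discriminator's own representation. Define the *hidden empowerment* of a representation as the control that such skills can exert but that the representation fails to register. If hidden empowerment is small, skills read off the discriminator cover everything that any policy can reach. If the agent can also return to one controllable transition, the representation is approximately Markov and its transition probabilities are explicit ratios of discriminator outputs. Planning with these ratios is near-optimal for every reward on the representation, even against policies that see the full state. The bounds are polynomial and do not depend on the size or mixing time of what is discarded. The world-model theorem also holds under partial observability.

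## 1 Introduction

A representation for reinforcement learning should discard distractors, retain what matters for control, and support planning. Predictive objectives support planning but spend capacity on anything predictable. Discriminative objectives, which infer actions or skills from outcomes, ignore distractors. Their guarantees of sufficiency, however, have relied on deterministic dynamics, an assumed latent structure, or an added predictive loss.

Bastankhah, Broderick and Eysenbach (2026) propose that mutual information skill learning (MISL) gives an agent an implicit model of the controllable world. They show that its representations capture the control-relevant state under deterministic dynamics (their Proposition 5.8), and give a stochastic counterexample (their Proposition 5.7). They leave open whether a causal model can be recovered, and what happens under partial observability. We ask: *must an agent that can recognize its own skills possess a model of its world?*

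Our main tool is to feed the representation back to the skills. A closed-loop skill can notice an event, remember it, and later signal it through an action. To recognize that skill, the discriminator has to know how likely the event was. It knows this only conditionally on the final outcome, and the main technical step is to remove that conditioning.

Our contributions are as follows.

1. We introduce hidden empowerment, the worst-case gap in the MISL variational bound. Discarding exogenous noise costs none of it (Section 4).
2. We prove that small hidden empowerment and one reachable controllable transition force an approximately Markov representation. We extract its dynamics from the discriminator, with or without full observability (Section 5.1).
3. We prove that the discarded information cannot help to reach goals or to maximize rewards on the representation (Section 5.2).
4. In finite MDPs, we show that exact sufficiency for two generic skills per horizon is enough, and we characterize the coarsest such representation under stated conditions (Section 5.3).
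5. We show that no noise-invariant objective of the skill–outcome distribution can, by itself, force all controllable features to be represented (Section 6).

## 2 Related Works

**Inverse models and invariant representations.** Efroni et al. (2022) and Lamb et al. (2023) filter exogenous noise with multi-step inverse models, for deterministic or nearly deterministic latent dynamics. Levine et al. (2024) exhibit failures of the latter method and repair them with a latent forward model. Hutter and Hansen (2022) show that inverse models need not determine forward dynamics.

The closest sufficient condition for a Markov representation is due to Allen et al. (2021). It requires a temporal density ratio in addition to an inverse model, and this ratio is sensitive to time-correlated noise. We use skill posteriors alone.

The greedy skill construction in Theorem 5.4 is that of Mhammedi et al. (2023), who analyze it for block MDPs using a related truncation argument. Our addition there is a guarantee that assumes no latent structure.

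**Empowerment and skill learning.** Empowerment (Klyubin et al., 2005) is usually optimized through a discriminator (Mohamed and Rezende, 2015; Gregor et al., 2016). Eysenbach et al. (2022) show that the optimal skills can miss useful behaviors, and Ji et al. (2026) relate empowerment to downstream adaptation. Reizinger et al. (2025) prove identifiability for a particular parameterization.

**Implicit world models.** Richens et al. (2025) extract transition probabilities from a policy that solves multi-step goals on a given Markov state. Here the Markov property is a conclusion, and no goals are supplied.

Mathematically, Theorem 5.2 is related to reciprocal processes (Jamison, 1974) and to the fact that stationary finite-valued Markov fields on the line are Markov chains (Chandgotia et al., 2014). Our version is controlled, approximate and nonstationary. Its path-exchange step adapts the two-copy argument of van den Berg (1993).

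## 3 Preliminaries

An MDP has a countable state space $\mathcal S$, $A$ actions, transitions $p(s'\mid s,a)$ and an initial distribution. An *encoder* is a map $f:\mathcal S\to\{1,\dots,N\}$, and $X_t=f(S_t)$ is the *label* at time $t$. We write
$$p_f(x'\mid s,a)=\sum_{s':f(s')=x'}p(s'\mid s,a).$$
A *policy* may use the whole history. An *$f$-policy* may use only private randomness and the labels and actions seen since it was started.

**Unsupervised skill learning.** Let a skill $Z$ be drawn independently of the past and executed from time $t$ to time $n$. MISL maximizes $I(Z;S_n\mid S_t)$ through the bound
$$I(Z;S_n\mid S_t)\ \ge\ \mathbb E\log\frac{q(Z\mid X_t,X_n)}{p(Z)}.\tag{1}$$
We take $q$ to be the Bayes-optimal discriminator on labels, so the right side is $I(Z;X_n\mid X_t)$. The label serves as both the forward and the backward representation of Bastankhah et al. If these are learned separately, let $f$ be the pair. The horizon is known to the discriminator, since otherwise noise could help it by revealing the elapsed time.

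A *product MDP* has states $s=(x,e)$ and transitions $p(x'\mid x,a)\,p(e'\mid e)$. The factor $x$ may include uncontrollable features that affect control. We assume this form only where stated.

## 4 Hidden Empowerment

**Definition 4.1 (Skill game).** A game of span $(t,n)$ runs an $f$-policy, the *roll-in*, until time $t$. It then draws $Z$ from a finite set, independently of the past, and runs a fresh $f$-policy $\pi_Z$ until time $n$.

**Definition 4.2 (Hidden empowerment).** The hidden empowerment of $f$ is
$$\mathcal H_T(f)=\sup\big[I(Z;S_n\mid S_t)-I(Z;X_n\mid X_t)\big]=\sup I(Z;S_t,S_n\mid X_t,X_n),\tag{2}$$
with the supremum over games with $n\le T$. We call $f$ *closed* if $\mathcal H_T(f)=0$ for every $T$.

The two expressions agree because $Z$ is independent of $S_t$. Thus $\mathcal H_T$ is the largest gap in (1) that the agent's own skills can produce. It involves no reward, no prediction loss, and no policy that reads the discarded features.

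If $\mathcal H_T(f)\le\varepsilon^2/2$, Pinsker's and Jensen's inequalities give, in every such game,
$$\mathbb E\,\big\|p(\cdot\mid S_t,S_n)-q(\cdot\mid X_t,X_n)\big\|_1\le\varepsilon,\tag{3}$$
where $p(\cdot\mid S_t,S_n)$ is the skill posterior given full states.

**Proposition 4.3 (Noise is free to discard).** In any product MDP, the encoder $f(x,e)=x$ is closed.

*Proof.* The likelihood of skill $z$ is $P^{\pi_z}(x_n\mid x_t)\,P(e_n\mid e_t)$. The second factor cancels in Bayes' rule. ∎

## 5 Theoretical Results

Section 5.1 extracts a world model from the discriminator. Section 5.2 shows that the representation suffices for control. Section 5.3 describes closed encoders in finite MDPs.

### 5.1 The discriminator contains a world model

If actions have no effect, every encoder is closed. We therefore need the agent to have some control.

**Definition 5.1 (Lever).** A lever of length $m$ consists of an $f$-policy $\lambda$, actions $a_+,a_-$ and labels $c,u$. To *pull* it, run $\lambda$ for $m-1$ steps, draw a fair sign $\sigma$, and play $a_\sigma$. The lever has strength $\kappa>0$ if
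$$\mathbb E\big[\sigma\,\mathbf 1\{X_{m-1}=c,\ X_m=u\}\ \big|\ S_0=s\big]\ge\kappa\qquad\text{for every }s.$$

This asks for one label transition that is reachable from everywhere and whose probability depends on the action. The discarded features may be static or mix arbitrarily slowly.

Fix a roll-in until time $t$, an action $a$ and an integer $L\ge1$. The *reference process* follows the roll-in, plays $a$, and pulls the lever $L+1$ times. It ends at time $T=t+1+m(L+1)$.

For each label $x'$, consider the following game of span $(t,T)$ with a fair skill $Z=\pm1$. Both skills follow the reference process, with one exception: if $X_{t+1}=x'$ and $X_{T-1}=c$, the last action is $a_Z$. Let $q_{x'}$ be the discriminator of this game, and define
$$r_{x'}(x)=q_{x'}(+1\mid x,u)-q_{x'}(-1\mid x,u),\qquad
\widehat P(x'\mid x,a)=\frac{r_{x'}(x)_+}{\sum_{y}r_y(x)_+}.\tag{4}$$
Where (4) is undefined, use any distribution.

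**Theorem 5.2 (World model).** Suppose $f$ has a lever of length $m$ and strength $\kappa$, and $\mathcal H_T(f)\le\varepsilon^2/2$. Then for every roll-in and action,
$$\mathbb E\,\big\|p_f(\cdot\mid S_t,a)-\widehat P(\cdot\mid X_t,a)\big\|_1\ \le\ \eta:=\frac{4N}{\kappa}\Big(\frac{3L\varepsilon}{\kappa}+e^{-\kappa^2L}\Big).$$

Proof in Appendix A.

**Implication.** For $0<\varepsilon\le1/2$ and $L=\lceil\kappa^{-2}\log(1/\varepsilon)\rceil$, the error is $O(N\kappa^{-4}\varepsilon\log(1/\varepsilon))$. The current label therefore predicts the next one almost as well as the full state does. Moreover, the discriminator determines the effect of each action on all represented features, including those the agent cannot control.

**Proof sketch.** A skill can use the lever to signal any function of its label history. Hence, given that a pull ends in $c\to u$, the preceding label path has approximately a law that depends only on its first label.

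Run two independent trajectories from the same label, and stop when both make the transition $c\to u$ on the same pull. Exchanging their pasts preserves this stopping time and nearly preserves their joint law. Their first transitions must therefore have nearly the same distribution.

The argument does not need the environment to be Markov. Consider an arbitrary controlled process with observed history $F_t$, and let $X_t$ be any $N$-valued function of $F_t$, such as the state of a recurrent encoder. Extend each game from time $n$ to time $T$ by a fresh $f$-policy that does not depend on $Z$. Define its *history gap* as
$$I(Z;F_t,X_{n:T}\mid X_t,X_n).$$

**Corollary 5.3 (Partial observability).** Suppose the lever inequality holds given every history, and every history gap is at most $\varepsilon^2/2$. Then the bound of Theorem 5.2 holds with $P(X_{t+1}=\cdot\mid F_t,a)$ in place of $p_f(\cdot\mid S_t,a)$. Conversely, if this conditional law always depends only on $(t,X_t,a)$, every history gap is zero.

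Given a lever, being a Markov summary of the history is thus equivalent to a purely discriminative property.

### 5.2 Discarded features do not help control

Definition 4.2 tests only policies that act through $f$. A policy that reads other features might reach states that these tests never visit. The next theorem rules this out, and it needs no lever.

**Theorem 5.4 (Goal reaching).** In any MDP, suppose $\mathcal H_K(f)\le\varepsilon^2/2$. There are deterministic, time-dependent, memoryless $f$-policies $\pi^{n,x}$, for $1\le n\le K$ and $1\le x\le N$, with the following property. For a goal $g\in\mathcal S$, put
$$b_n(g\mid s_0)=P^{\pi^{n,f(g)}}(S_n=g\mid S_0=s_0).$$
Then every policy $\pi$ satisfies
$$\mathbb E_{S_0}\sum_{g\in\mathcal S}\big(P^\pi(S_n=g\mid S_0)-b_n(g\mid S_0)\big)_+\ \le\ \delta:=2K^2N^2A\,\varepsilon.$$

Proof in Appendix B.

**Implication.** When $\varepsilon=0$, the skill $\pi^{n,f(g)}$ reaches $g$ with the largest probability achievable by any policy. So $N$ skills per horizon solve every goal-reaching problem in the original state space.

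Let $\rho_t$ be the uniform mixture of $\pi^{t,1},\dots,\pi^{t,N}$, with $\rho_0$ the empty roll-in. Let $\widehat P_t$ be the model (4) for the roll-in $\rho_t$. Combining the two theorems gives our main guarantee.

**Theorem 5.5 (Planning with the discriminator).** Suppose $f$ has a lever of length $m$ and strength $\kappa$, and $\mathcal H_{K+m(L+1)}(f)\le\varepsilon^2/2$. For any rewards $R_t(X_t,a_t)\in[0,1]$, $0\le t<K$, let $\widehat\pi$ be the policy obtained by dynamic programming in $(\widehat P_t)$. Then the expected returns in the true MDP satisfy
$$\sup_\pi J(\pi)-J(\widehat\pi)\ \le\ K^2(NA\eta+2\delta).$$
The supremum is over all policies, including those that see the full state.

Proof in Appendix B. With $L$ chosen as above, the bound is
$$O\Big(K^2N^2A\,\varepsilon\,\big(K^2+\kappa^{-4}\log(1/\varepsilon)\big)\Big).$$

### 5.3 Closed representations of finite MDPs

Let $\bar P$ be the transition matrix under uniformly random actions. Where $\bar P^n(s,s')>0$, put
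$$\ell_n^\pi(s,s')=\frac{P^\pi(S_n=s'\mid S_0=s)}{\bar P^n(s,s')}.$$
These ratios determine all skill posteriors.

Define a partition $\Phi(f)$ by identifying $s$ and $\hat s$ when
$$\ell_n^\pi(s,\cdot)=\ell_n^\pi(\hat s,\cdot)\quad\text{and}\quad\ell_n^\pi(\cdot,s)=\ell_n^\pi(\cdot,\hat s)$$
for every $f$-policy $\pi$ and every $n$ with $\bar P^n>0$ entrywise. This is the minimal forward–backward representation of Bastankhah et al., for these skills and horizons.

**Theorem 5.6.** Suppose $\mathcal S$ is finite, $\bar P$ is irreducible and aperiodic, and some state has two actions with different transition laws.

1. **Closed encoders are Markov.** If $f$ is closed, it has a lever, and $p_f(\cdot\mid s,a)$ depends on $s$ only through $f(s)$. For a roll-in of full support, (4) converges to this kernel as $L\to\infty$.
2. **Two generic skills suffice.** Fix $N$. For each horizon $n$, draw two skills, as tables of action probabilities given label–action histories, from a law with a density. Almost surely, every $N$-valued encoder that makes (1) tight for each of these pairs, under a start distribution of full support, is closed.
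3. **There is a common core.** Let $f_0$ be constant and $f_{k+1}=\Phi(f_k)$. Any closed encoder with $N$ labels refines every $f_k$, and the sequence reaches its limit $f_\star$ within $N-1$ steps. If $\bar P>0$, then $f_\star$ is the unique coarsest closed encoder.
4. **Noise never enters.** In a product MDP, every $f_k$ is a function of $x$. If the dynamics of $x$ are deterministic, or lie outside a Lebesgue-null set of kernels, then $f_\star=x$ is the unique coarsest closed encoder.

Proof in Appendix C.

**Implication.** Part 2 connects our criterion to ordinary MISL. Perturb any skill set, including an empowerment-maximizing one, by an arbitrarily small random amount. An encoder shared by policy and discriminator that is exactly sufficient at all horizons is then Markov and supports optimal control.

## 6 Didactic Examples

**Q1. Could a better skill objective do the same job alone?** Consider any objective that is a function of the joint law of $(Z,S_2)$ from a fixed start and is unchanged by renaming outcomes. Say that it *ignores noise* if, in every product MDP, its maximum is attained by skills that read only $x$.

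**Proposition 6.1.** For every $k\ge2$ there is an MDP with two $k$-valued features, either of which the agent can set with certainty, such that every objective that ignores noise has a maximizer whose posterior ignores the second feature.

*Proof.* In the first world, $S_0$ and $S_1$ are fixed and $S_2=(y_1,y_2)\in\mathbb Z_k^2$. The action $(i,v)$ at time 1 sets $y_i=v$ and draws the other coordinate uniformly.

The second world is a product MDP. A uniform $e\in\mathbb Z_k$ appears at time 1 and persists, and the action at time 1 sets $x_2\in\mathbb Z_k$. Rename the outcome $(x_2,e)$ as $(x_2,x_2+e)$.

Choosing $x_2=v$ reproduces action $(1,v)$, and choosing $x_2=v-e$ reproduces action $(2,v)$. So every joint law attainable in the first world is attainable in the second. The second world has a maximizer that does not read $e$. Its law is attainable in the first world using only actions $(1,v)$, and is therefore optimal there too. Under it, $y_2$ is independent of $(Z,y_1)$. ∎

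Hidden empowerment detects the omission. If the encoder drops $y_2$, the skills $(2,v)$ give a gap of $\log k$.

**Q2. Must the lever be reachable from everywhere?** The requirement cannot simply be dropped. Let the state contain a fixed random bit and the last action, and let $f$ hide the bit at time 0 only. Every later label reveals the bit, so $f$ is closed. The agent has control at every step, yet $S_0$ predicts $X_1$ better than $X_0$ does.

**Q3. Would open-loop skills suffice?** No. Take a product MDP with $x_{t+1}=a_t$ and a finite, irreducible, aperiodic noise chain. Let $f=(x,h(e))$, where $h(e_t)$ is not Markov. A lever exists and all open-loop posteriors depend only on $x$, but the labels are not Markov.

**Q4. Does a closed encoder preserve Shannon empowerment?** Not always, as a version of Specker's (1960) triangle shows. Let $S_1=(i,\beta)$ be uniform on $\mathbb Z_3\times\{0,1\}$. Action $a\in\{0,1\}$ leads to the absorbing state $(i+a,\ a\oplus\beta)$. Let $f$ drop the second coordinate.

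The labels at times 1 and 2 determine the action. From time 0, the final bit is uniform and independent of the labels and of any label-based skill. So $f$ is closed.

No $f$-policy gives a final label probability above $2/3$, so its outcome is within KL divergence $\frac23\log2$ of uniform. Such skills therefore achieve at most $\frac23\log 2$, whereas skills that read $\beta$ achieve $\log2$.

## 7 Conclusion

An agent that acts through a representation, and perceives in it everything it thereby controls, needs nothing else to reach goals. If it can also return to one controllable transition, its representation is Markov and its skill discriminator contains the transition probabilities. This gives a precise form, for stochastic environments, to the proposal that empowerment yields an implicit world model.

**Limitations.** The results concern Bayes-optimal discriminators. We give no sample or computational bound for minimizing hidden empowerment, and we report no experiments. Theorem 5.5 covers rewards on labels, and other rewards may depend on discarded features. We recover the interventional kernel on labels, but not a factorization of labels into separate causal variables. Under partial observability we prove only the world-model guarantee.

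## Appendix A. Proofs of the World-Model Results

We prove Theorem 5.2 and Corollary 5.3 together. In an MDP, let $F_t$ be the state–action history up to $S_t$. In an extended game, $Z$ is independent of $(F_t,X_{n:T})$ given $(S_t,S_n)$. So every history gap is at most $\mathcal H_T(f)$, and it suffices to work under the hypothesis of the corollary.

By Pinsker's inequality, every game with $Z\in\{\pm1\}$ and every function $g$ of $(F_t,X_{n:T})$ with $|g|\le1$ satisfy
$$\big|\mathbb E\big[g\,(Z-\mathbb E[Z\mid X_t,X_n])\big]\big|\le\varepsilon.\tag{A.1}$$

**Notation.** Expectations refer to the reference process. For $1\le j\le L+1$, pull $j$ ends at time $n_j=t+1+jm$ and uses the sign $\sigma_j$. Put
$$C_j=\{X_{n_j-1}=c,\ X_{n_j}=u\},\qquad W_j=(X_t,\dots,X_{n_j-1}),\qquad\gamma_j=\mathbb E[\sigma_j\mid C_j].$$
The lever inequality gives $\gamma_j\ge\kappa$. It also shows that $C_j$ has probability at least $\kappa$ given any history before pull $j$.

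**Step 1: the sign can be replaced by a constant.** View $\sigma_j$ as the skill in a game of span $(n_j-1,n_j)$, extended by the remaining pulls. For every function $\xi$ of $(F_{n_j-1},X_{n_j:T})$ with $|\xi|\le1$, inequality (A.1) gives
$$\big|\mathbb E[\xi\,\mathbf 1_{C_j}(\sigma_j-\gamma_j)]\big|\le\varepsilon.\tag{A.2}$$

**Step 2: skills can signal their history.** Let $B$ be a function of $W_j$ with $|B|\le1$ and $\mathbb E[B\mathbf 1_{C_j}\mid X_t]=0$. We claim that every function $g$ of $(F_t,X_{n_j:T})$ with $|g|\le1$ satisfies
$$\big|\mathbb E[g\,B\,\mathbf 1_{C_j}]\big|\le3\varepsilon/\kappa.\tag{A.3}$$

Put $\varphi=B\,\mathbf 1\{X_{n_j-1}=c\}$. Consider the game of span $(t,n_j)$ with a fair $Z=\pm1$, in which skill $Z$ follows the reference process but draws $\sigma_j=+1$ with probability $(1+Z\varphi)/2$. Both skills are $f$-policies. Extend the game by the remaining pulls.

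Averaging over $Z$ gives the reference process. By Bayes' rule, the mean of $Z$ given the whole trajectory is $\sigma_j\varphi$. With $\bar g=\mathbb E[g\mid X_t,X_{n_j}]$, we get
$$\begin{aligned}
\mathbb E[\sigma_jB(g-\bar g)\mathbf 1_{C_j}]
&=\mathbb E[Z(g-\bar g)\mathbf 1\{X_{n_j}=u\}]\\
&=\mathbb E\big[g\,\mathbf 1\{X_{n_j}=u\}\,(Z-\mathbb E[Z\mid X_t,X_{n_j}])\big].
\end{aligned}$$
By (A.1), this has absolute value at most $\varepsilon$. Applying (A.2) with $\xi=B(g-\bar g)/2$ yields
$$\gamma_j\,\big|\mathbb E[B(g-\bar g)\mathbf 1_{C_j}]\big|\le3\varepsilon.$$
On $C_j$, the variable $\bar g$ is a function of $X_t$, so $\mathbb E[B\bar g\mathbf 1_{C_j}]=0$. This proves (A.3).

**Step 3: exchanging two paths.** Write $P(x'\mid x)=P(X_{t+1}=x'\mid X_t=x)$ and $\zeta=3L\varepsilon/\kappa+e^{-\kappa^2L}$. We claim that for each label $x'$ and each function $g$ of $(F_t,\mathbf 1_{C_{L+1}})$ with $|g|\le1$,
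$$\big|\mathbb E\big[g\,(\mathbf 1\{X_{t+1}=x'\}-P(x'\mid X_t))\big]\big|\le\zeta.\tag{A.4}$$

Given $X_t$, draw an independent copy of the reference process conditioned on the same label at time $t$. Mark its variables with tildes, and put
$$\Delta=\mathbf 1\{X_{t+1}=x'\}-\mathbf 1\{\tilde X_{t+1}=x'\}.$$
The expectation in (A.4) equals $\mathbb E[g\Delta]$.

Let $\tau$ be the first $j$ for which both $C_j$ and $\tilde C_j$ occur. Given both pasts, each pull achieves this with probability at least $\kappa^2$. Hence $P(\tau>L)\le e^{-\kappa^2L}$. For $j\le L$,
$$\Delta\,\mathbf 1\{\tau=j\}=G_j(W_j,\tilde W_j)\,\mathbf 1_{C_j}\mathbf 1_{\tilde C_j},\qquad G_j=\Delta\prod_{i<j}\big(1-\mathbf 1_{C_i}\mathbf 1_{\tilde C_i}\big).$$
The function $G_j$ is antisymmetric in its two arguments and bounded by 1.

For a label path $w$ that starts at $x$, define
$$B_j(w)=\mathbb E\big[G_j(w,\tilde W_j)\mathbf 1_{\tilde C_j}\ \big|\ \tilde X_t=x\big].$$
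Given $X_t$, the copies are independent and identically distributed. Antisymmetry therefore gives $\mathbb E[B_j(W_j)\mathbf 1_{C_j}\mid X_t]=0$, and independence gives
$$\mathbb E[g\,\Delta\,\mathbf 1\{\tau=j\}]=\mathbb E[g\,B_j(W_j)\,\mathbf 1_{C_j}].$$
Since $n_j\le T-1$, our $g$ is a function of $(F_t,X_{n_j:T})$. So (A.3) bounds this term by $3\varepsilon/\kappa$. Summing over $j\le L$ and adding $P(\tau>L)$ proves (A.4).

**Step 4: the Markov property.** In (A.4), let $g$ be the sign of $P(X_{t+1}=x'\mid F_t)-P(x'\mid X_t)$, and sum over $x'$. Since the reference process plays $a$ at time $t$,
$$\mathbb E\,\big\|P(X_{t+1}=\cdot\mid F_t,a)-P(\cdot\mid X_t)\big\|_1\le N\zeta.\tag{A.5}$$

**Step 5: reading off the kernel.** Drop the index $L+1$ from $C$, $\sigma$ and $\gamma$. The game defining $q_{x'}$ has the form in Step 2, with $\varphi=\mathbf 1\{X_{t+1}=x',\,X_{T-1}=c\}$. Therefore
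$$r_{x'}(x)=\frac{v_{x'}(x)}{P(X_T=u\mid X_t=x)},\qquad v_{x'}(x)=\mathbb E\big[\sigma\,\mathbf 1\{X_{t+1}=x'\}\,\mathbf 1_C\ \big|\ X_t=x\big].$$
The denominator does not depend on $x'$, so $\widehat P=v_+/\|v_+\|_1$.

Put $w_{x'}(x)=P(X_{t+1}=x',\,C\mid X_t=x)$ and $\alpha(x)=P(C\mid X_t=x)\ge\kappa$. Apply (A.2) with $\xi$ a sign depending on $(X_t,X_{t+1})$. Apply (A.4) with $g$ equal to $\mathbf 1_C$ times a sign depending on $X_t$. These give, respectively,
$$\mathbb E\|v-\gamma w\|_1\le\varepsilon,\qquad\mathbb E\|w-\alpha P(\cdot\mid X_t)\|_1\le N\zeta.$$

For any vector $v$, probability vector $P$ and $d>0$,
$$\Big\|\frac{v_+}{\|v_+\|_1}-P\Big\|_1\le\frac{2\|v-dP\|_1}{d}.$$
This holds because both $\|v_+-dP\|_1$ and $\big|\|v_+\|_1-d\big|$ are at most $\|v-dP\|_1$. If $v_+=0$, the right side is at least 2, so any distribution satisfies the bound.

Taking $d=\gamma\alpha$ gives
$$\mathbb E\|\widehat P-P(\cdot\mid X_t)\|_1\le2\varepsilon/\kappa^2+2N\zeta/\kappa.$$
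Add (A.5), and use $\varepsilon/\kappa\le\zeta/3$ and $\kappa\le1$. The total is at most $4N\zeta/\kappa=\eta$.

**The converse in Corollary 5.3.** If the labels are Markov given the history, the likelihood of $X_{n:T}$ given $(F_t,Z)$ is $P^{\pi_Z}(X_n\mid X_t)\,P(X_{n+1:T}\mid X_n)$. The posterior of $Z$ then depends only on $(X_t,X_n)$. ∎

## Appendix B. Proofs of the Control Results

### Proof of Theorem 5.4

**Step 1: constructing the skills.** Proceed by induction on $n$. Let $\mu_t$ be the law of $S_t$ under $\rho_t$, and put $b_0(s\mid s_0)=\mathbf 1\{s=s_0\}$. By the definition of $\rho_t$,
$$\mathbb E\,b_t(s\mid S_0)\le N\mu_t(s).\tag{B.1}$$

For fixed $n$, define the policies backward from $t=n-1$. Consider the game with roll-in $\rho_t$ and a uniform skill $Z=(a,y)$, which plays $a$ and then follows $\pi^{n,y}$ from time $t+1$. Using its discriminator, set
$$\pi_t^{n,y}(x)\in\arg\max_a\ q\big((a,y)\mid X_t=x,\ X_n=y\big).$$
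Choose arbitrarily on label pairs of probability zero.

Let $Q_t(s,a;g)$ be the probability that $S_n=g$ after playing $a$ in $s$ at time $t$ and then following $\pi^{n,f(g)}$. Let $V_t(s;g)$ be its value at the chosen action, with $V_n(s;g)=\mathbf 1\{s=g\}$. Put
$$D_t(s;g)=\max_aQ_t(s,a;g)-V_t(s;g)\ge0.$$

If $\nu$ is the law of $(S_t,S_n)$ in this game, Bayes' rule gives
$$\mu_t(s)\,Q_t(s,a;g)=NA\,\nu(s,g)\,p\big((a,f(g))\mid s,g\big).$$
Maximizing $q$ in place of $p$ over these entries loses at most $\|p-q\|_1$. Hence (3) implies
$$\sum_{s,g}\mu_t(s)\,D_t(s;g)\le NA\varepsilon.\tag{B.2}$$

**Step 2: removing poorly covered states.** Fix $s_0$ and suppress it in $b_t$. Define recursively
$$M_t(s)=\sup_\pi P^\pi\big(S_t=s,\ S_j\notin U_j\text{ for all }j<t\ \big|\ s_0\big),\qquad U_t=\{s:M_t(s)>2b_t(s)\}.$$
Let $I_t$ indicate that $S_j\notin U_j$ for all $j<t$. Note that $I_{t+1}$ is known at time $t$. For any policy $\pi$ and goal $g$,
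$$\begin{aligned}
\mathbb E^\pi[I_{t+1}V_{t+1}(S_{t+1};g)]
&=\mathbb E^\pi[I_{t+1}Q_t(S_t,a_t;g)]\\
&\le\mathbb E^\pi[I_tV_t(S_t;g)]+\sum_{s\notin U_t}M_t(s)D_t(s;g).
\end{aligned}$$
Telescope, use $V_0(s_0;g)=b_n(g)$, and take the supremum over $\pi$:
$$M_n(g)\le b_n(g)+2\sum_{t<n}\sum_sb_t(s)D_t(s;g).$$
Now sum over $g$ and average over $s_0$. By (B.1) and (B.2),
$$\mathbb E\sum_g\big(M_n(g)-b_n(g)\big)_+\le2nN^2A\varepsilon.\tag{B.3}$$

**Step 3: the removed states are rarely reached.** On $U_t$ we have $M_t\le2(M_t-b_t)$. By (B.3) at horizon $t$, any policy first enters a removed set at time $t$ with probability at most $4tN^2A\varepsilon$.

Split $P^\pi(S_n=g\mid S_0)$ according to the value of $I_n$. The part with $I_n=1$ is at most $M_n(g)$. The quantity in the theorem is therefore at most
$$\Big(2n+\sum_{t<n}4t\Big)N^2A\varepsilon=2n^2N^2A\varepsilon\le\delta.\qquad∎$$

### Proof of Theorem 5.5

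Put $e_t(s)=\max_a\|p_f(\cdot\mid s,a)-\widehat P_t(\cdot\mid f(s),a)\|_1\le2$. Theorem 5.2 gives $\mathbb E_{\mu_t}e_t\le A\eta$. By Theorem 5.4 and (B.1), every policy satisfies
$$\mathbb E^\pi e_t(S_t)\le NA\eta+2\delta.$$

Let $\widehat V_t\in[0,K]$ be the optimal values in the model, with $\widehat V_K=0$. For every policy,
$$J(\pi)-\mathbb E\widehat V_0(X_0)=\sum_{t<K}\mathbb E^\pi\big[R_t(X_t,a_t)+\widehat V_{t+1}(X_{t+1})-\widehat V_t(X_t)\big].$$
Replacing the true next-label law by $\widehat P_t$ changes each term by at most $(K/2)\,\mathbb E^\pi e_t(S_t)$. After this replacement, the Bellman equation makes each term nonpositive for every $\pi$ and zero for $\widehat\pi$. Subtracting the two resulting bounds proves the theorem. ∎

## Appendix C. Proof of Theorem 5.6

We first show that $f$ is closed if and only if
$$\ell_n^\pi(s,s')\text{ depends only on }(f(s),f(s')),\text{ wherever it is defined},\tag{C.1}$$
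for every $n$ and every $f$-policy $\pi$. Every policy's outcome law is supported where $\bar P^n>0$, so (C.1) makes every posterior a function of labels. Conversely, take a uniform roll-in long enough to have full support, and let $Z$ choose fairly between $\pi$ and uniform play. The posterior of $\pi$ is $\ell_n^\pi/(1+\ell_n^\pi)$, so a zero gap implies (C.1).

**Part 1.** Choose $s,s',a_+,a_-$ with $p(s'\mid s,a_+)>p(s'\mid s,a_-)$, and put $c=f(s)$, $u=f(s')$. By (C.1) with $n=1$, the corresponding difference is nonnegative for every pair of states with labels $(c,u)$.

Let $\lambda$ play uniformly for $m-1$ steps, where $\bar P^{m-1}>0$. This is a lever of positive strength. Apply Theorem 5.2 with $\varepsilon=0$ and a roll-in of full support. As $L\to\infty$, we get $\widehat P(\cdot\mid f(s),a)\to p_f(\cdot\mid s,a)$ for every state $s$, which proves both assertions.

**Part 2.** Every $f$-policy is equivalent to a table of conditional action probabilities. Suppose $f$ is not closed. Then (C.1) fails for some $n$, some $\pi$, and two pairs $(s,s')$ and $(\hat s,\hat s')$ with equal labels. Consider the following polynomial in the entries of two tables:
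$$P_n^{\pi_1}(s'\mid s)\,P_n^{\pi_2}(\hat s'\mid\hat s)-P_n^{\pi_2}(s'\mid s)\,P_n^{\pi_1}(\hat s'\mid\hat s).$$
It is nonzero when $\pi_1=\pi$ and $\pi_2$ is uniform, so its zero set is Lebesgue-null. Tightness of (1) makes the posteriors at the two pairs equal, which forces the polynomial to vanish. There are finitely many encoders, so a union of null sets proves the claim.

**Part 3.** A finer encoder admits more policies, so $\Phi$ is monotone under refinement. Since $f_0$ is constant, the partitions $f_k$ become successively finer.

If $f$ is closed, then $f$ refines $\Phi(f)$ by (C.1). By induction, $f$ refines every $f_k$. There are therefore at most $N-1$ strict refinements, and the sequence is constant after its first repetition.

If $\bar P>0$, all horizons enter the definition of $\Phi$. The equality $\Phi(f_\star)=f_\star$ then gives (C.1), so $f_\star$ is closed.

**Part 4.** By Proposition 4.3 and Part 3, each $f_k$ is a function of $x$. It remains to show that open-loop skills separate any $x'\ne x''$. In a product MDP, their ratios $\ell_n^\pi$ equal those of the $x$-dynamics.

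Suppose first that these dynamics are deterministic, and take $n$ with $\bar P^n>0$. Some action sequence of length $n$ leads from a given $x_0$ to $x'$. Its ratio is positive at $x'$ and zero at $x''$.

For the generic case, let $P_a$ be the kernels on $x$ and let $\mu$ be the stationary law under uniform play. The skill that plays uniformly and ends with action $a$ has a ratio tending to $(\mu P_a)(x')/\mu(x')$ as $n\to\infty$. On positive kernels, the difference between these limits at $x'$ and $x''$ is a rational function of the kernel entries.

This function is not identically zero. To see this, take $P_a(\cdot\mid x)=\nu_a$ independent of $x$, with $\nu_a/\sum_{a'}\nu_{a'}$ taking different values at $x'$ and $x''$. So it vanishes only on a null set. Outside the union of these sets over the finitely many pairs, $f_1=x$. ∎
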